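\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Worst-case deviations of weighted martingales with bounded conditional variances and Weibull tails, with applications to linear regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a scalar linear regression whose design is independent of the noise. The noise consists of martingale differences with bounded conditional variances and bounded unconditional moments $\EE\exp\{|\eps_i|^{\alpha/(1-\alpha)}\}$, where $0<\alpha<1$. Fan (2015) proved a tail bound of order $n\exp\{-x^\alpha\}$ for the normalized least-squares error. We determine the worst tail over all designs, sample sizes and such noises, up to a power of $x$ as $x\to\infty$. Its logarithm is equivalent to $-\big(4\frac{1-\alpha}{\alpha}x^2\log x\big)^{\alpha/(2-\alpha)}$. One stationary ergodic noise and one design give the lower bound, with a sample size depending on $x$. For each deterministic design we also find the logarithmic asymptotics of the worst tail, uniformly in the design and the sample size.
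\end{abstract}

\begin{keyword}
Martingales; Large deviations; Lower bounds; Weighted sums; Linear regressions
\MSC 60G42, 60E15, 60F10, 62J05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $(\eps_i,\FF_i)_{i\ge1}$ be martingale differences such that, for some constants $\alpha\in(0,1)$, $\sigma>0$, $F>1$ and all $i$,
\begin{equation}\label{cond}
\EE[\eps_i^2|\FF_{i-1}]\le\sigma^2\qquad\text{and}\qquad \EE\big[\exp\{|\eps_i|^{\alpha/(1-\alpha)}\}\big]\le F .
\end{equation}
Only the first condition is conditional. Consider the regression $X_k=\theta\phi_k+\eps_k$, $1\le k\le n$, where the design $(\phi_k)$ is independent of the noise and $\sum_k\phi_k^2>0$ a.s. The normalized error of the least-squares estimator $\theta_n$ is
\[
T_n=(\theta_n-\theta)\Big(\sum_{k=1}^n\phi_k^2\Big)^{1/2}=\frac{\sum_{k=1}^n\phi_k\eps_k}{(\sum_{k=1}^n\phi_k^2)^{1/2}} .
\]
Fan \cite[Theorem 3.2]{F15} proved that, for $x>0$,
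\begin{equation}\label{fan}
\PP(\pm T_n\ge x)\le\exp\Big\{-\frac{x^2}{2(\sigma^2+\frac13x^{2-\alpha})}\Big\}+nF\exp\{-x^\alpha\},
\end{equation}
and deduced that, for fixed $t>0$,
\begin{equation}\label{fan2}
\PP(\pm T_n\ge t\sqrt n)=O\big(\exp\{-c_tn^{\alpha/2}\}\big),\qquad n\to\infty .
\end{equation}
These bounds are design-free: they can be used without knowing anything about the law of $(\phi_k)$. We ask how far they can be improved.

The closest results use only the second condition in (\ref{cond}). For equal weights, Lesigne and Voln\'y \cite{LV01} found the optimal power in the exponent under exponential moments, and Fan, Grama and Liu \cite{FGL12} did so under Weibull moments. Li \cite{L18} allowed differences with unequal Orlicz norms; see Fan and Giraudo \cite{FG19} for Banach spaces. Applied to $T_n$, Li's inequality gives a bound of order $\exp\{-cx^{2\alpha/(2-\alpha)}\}$, which already improves on (\ref{fan}) for large $x$. However, the extremal examples of \cite{LV01,FGL12} have unbounded conditional variances. They do not show how much more can be gained from the first condition in (\ref{cond}).

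Our first result is that the gain is exactly a logarithm. Taking the supremum over all sample sizes, designs and noises as above, we have
\begin{equation}\label{main}
\log\sup\PP(T_n\ge x)\sim-\Big(\frac{4(1-\alpha)}{\alpha}\,x^2\log x\Big)^{\alpha/(2-\alpha)},\qquad x\to\infty .
\end{equation}
In fact we compute the left-hand side with an error $O(\log x)$. The upper bound is an explicit inequality which does not involve $n$. The lower bound is given by a single stationary ergodic noise and a single deterministic design; only the sample size depends on $x$. It follows that the best design-free speed in (\ref{fan2}) is $(n\log n)^{\alpha/(2-\alpha)}$.

Our second result treats each deterministic design separately. We give a variational formula for the logarithm of the worst tail, with a relative error that tends to $0$ as $x\to\infty$, uniformly in the design and in $n$. The answer depends on the order of the design points, which cannot happen for the class of independent noises satisfying (\ref{cond}). For the designs $\phi_k=f(k/n)$ with $f$ continuous, the formula shows three regimes, and the best speed in (\ref{fan2}) becomes $(n\log n)^\alpha$.

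As for the methods, the upper bounds in \cite{LV01,FGL12} truncate the differences at one level. Here the level grows with the deviation already achieved, because the rarer an event is, the larger the noise may be on it. At a fixed level we use the lemma of Bennett \cite{B62} and the inequality of Kearns and Saul \cite{KS98}, a combination found in Bercu, Delyon and Rio \cite{BDR15}. The iteration over levels in Section \ref{s6} is of the good-$\lambda$ type of Burkholder \cite{B73}. The lower bounds use changes of probability measure, together with the idea from \cite{LV01,FGL12} of making the noise large on a rare event.

Section \ref{s2} states the results for weighted martingales, and Section \ref{s3} applies them to regressions. Sections \ref{s4}--\ref{s7} contain the proofs.

\section{Main results}\label{s2}

Fix $b>0$, $\beta>0$ and $F>1$, and put $h(y)=by^\beta$. Let $\MM$ be the class of sequences of martingale differences $(\eps_i,\FF_i)$, on arbitrary filtered probability spaces, such that for all $i$
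\[
\EE[\eps_i^2|\FF_{i-1}]\le1\qquad\text{and}\qquad\EE[e^{h(|\eps_i|)}]\le F .
\]
Dividing the noise by $\sigma$ brings (\ref{cond}) to this form, with $\beta=\alpha/(1-\alpha)$ and $b=\sigma^\beta$. For $a\in\mathbf R^n$ with $\sum_ia_i^2=1$, set
\[
S_k=\sum_{i=1}^ka_i\eps_i,\qquad P_a(x)=\sup_{\MM}\PP(S_n\ge x),\qquad P_*(x)=\sup_{n,a}P_a(x).
\]
The class $\MM$ is stable under stopping, so $P_a$ is unchanged if $S_n$ is replaced by $\max_kS_k$. It is also stable under deterministic changes of sign, so in the proofs we take $a_i\ge0$. The letter $K$ denotes positive constants which may change from line to line. Except in the applications, these constants, those implied by $O(\cdot)$, and the meaning of ``large'' depend only on $b,\beta,F$.

For $y\ge1$ define
\[
v(y)=\frac{y^2-y^{-2}}{4\log y}=\frac{\sinh(2\log y)}{2\log y},\qquad G(y)=\int_1^yv(t)h'(t)\,dt .
\]
The function $v$ increases from $v(1)=1$. For $x>0$ define $Y=Y(x)$ and $R(x)$ by
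\[
G(Y)=x^2/2,\qquad R(x)=h(Y).
\]
As $y,x\to\infty$, we have
\begin{equation}\label{asy}
G(y)\sim\frac{\beta}{2+\beta}\,\frac{y^2h(y)}{4\log y},\qquad
R(x)\sim b^{2/(2+\beta)}\Big(\frac4\beta\,x^2\log x\Big)^{\beta/(2+\beta)} .
\end{equation}

We begin with the upper bound.

\begin{theorem}\label{t1}
For every sequence in $\MM$, every $n$, every unit vector $a$ and every $x>0$ with $R(x)\ge2/\beta$,
\[
\PP\Big(\max_{1\le k\le n}S_k\ge x\Big)\le\big(e^b+2Fx^2Y(x)^4\big)\,e^{-R(x)} .
\]
\end{theorem}

The prefactor is $O(x^6)$. The next theorem shows that it is the only part of this inequality that could be improved.

\begin{theorem}\label{t2}
There exist a stationary ergodic sequence $(\eps_i)$ in $\MM$ and a nondecreasing sequence of positive numbers $(\phi_i)$ with the following property. For every large $x$ there is an $n\le R(x)$ such that
\[
\PP\bigg(\sum_{i=1}^n\phi_i\eps_i\ge x\Big(\sum_{i=1}^n\phi_i^2\Big)^{1/2}\bigg)\ge x^{-K}e^{-R(x)} .
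\]
\end{theorem}

The noise is driven by a birth and death chain, and $\phi_i$ is of order $(i\log i)^{1/\beta}$. Together the two theorems give the design-free tail.

\begin{corollary}\label{c1}
As $x\to\infty$, $\ \log P_*(x)=-R(x)+O(\log x)$.
\end{corollary}

We turn to a given vector $a$. For $y\ge1$, let $\zeta_y$ equal $y$ with probability $1/(1+y^2)$ and $-1/y$ otherwise. It has mean $0$ and variance $1$. Put $\Lambda_y(\lambda)=\log\EE[e^{\lambda\zeta_y}]$. The Legendre transform of $\Lambda_y$ is the exponent in Hoeffding \cite[Theorem 3]{H63}: for $0\le m\le y$,
\begin{align}
I_y(m)&=\frac{1+my}{1+y^2}\log(1+my)+\frac{y^2-my}{1+y^2}\log\Big(1-\frac my\Big)\label{I1}\\
&=\int_0^m\frac{(m-s)\,ds}{(y-s)(s+1/y)} .\label{I2}
\end{align}
In particular $I_y(y)=\log(1+y^2)$. A \emph{plan} is a sequence $(y_i,m_i)_{1\le i\le n}$ with $y_i\ge1$ and $0\le m_i\le y_i$. Its \emph{gain} and its \emph{cost} are, respectively,
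\[
\sum_{i=1}^n|a_i|m_i\qquad\text{and}\qquad\max_{1\le i\le n}\Big(h(y_i)+\sum_{j=i}^nI_{y_j}(m_j)\Big).
\]
Let $J_a(x)$ be the infimum of the costs of the plans with gain at least $x$.

One may think of $y_i$ as the size of the jumps available at time $i$, and of $m_i$ as the drift wanted at that time. Such jumps are allowed on an event of probability about $e^{-h(y_i)}$, and all the drifts from time $i$ on must then still be paid for.

\begin{theorem}\label{t3}
For all large $x$, all $n$ and all unit vectors $a\in\mathbf R^n$, we have $J_a(x)\ge R(x)$ and
\[
\big|\log P_a(x)+J_a(x)\big|\le K\sqrt{J_a(x)}\,\log J_a(x).
\]
In particular, $\log P_a(x)\sim-J_a(x)$ as $x\to\infty$, uniformly in $n$ and $a$.
\end{theorem}

The noise used for this lower bound depends on $a$ and $x$, and need not be stationary. The next corollary shows that the order of the weights matters.

\begin{corollary}\label{c2}
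There is a $\kappa>1$, depending only on $\beta$, such that $P_a(x)\le e^{-\kappa R(x)}$ for all large $x$, all $n$ and all unit vectors with $|a_1|\ge\dots\ge|a_n|$.
\end{corollary}

Thus reversing the weights of Theorem \ref{t2} changes the leading constant in the exponent of the worst tail.

\section{Applications}\label{s3}

We return to the regression of the introduction. By the tower property, a sequence of martingale differences satisfying (\ref{cond}) keeps these properties in its natural filtration. Hence our examples satisfy the hypotheses of \cite[Theorem 3.2]{F15}. In this section $\beta=\alpha/(1-\alpha)$ and $b=\sigma^\beta$. All statements also hold for $-T_n$.

\subsection{Design-free bounds}

\begin{theorem}\label{t4}
Let $\Pi_n(x)$ be the supremum of $\PP(T_n\ge x)$ over all noises satisfying (\ref{cond}) and all designs independent of the noise. Then
\[
\log\sup_n\Pi_n(x)=-R(x/\sigma)+O(\log x),\qquad x\to\infty,
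\]
and (\ref{main}) holds. Moreover, for fixed $t>0$,
\[
\log\Pi_n(t\sqrt n)\sim-\Big(\frac{2(1-\alpha)}{\alpha}\,t^2\,n\log n\Big)^{\alpha/(2-\alpha)},\qquad n\to\infty .
\]
\end{theorem}

For instance, $\alpha=1/2$ corresponds to bounded exponential moments. The exponent is then $x^{1/2}$ in (\ref{fan}) and $cx^{2/3}$ in \cite{L18}, while the true one is equivalent to $(4x^2\log x)^{1/3}$. The leading term depends on neither $\sigma$ nor $F$.

\subsection{Regular designs}

\begin{theorem}\label{t5}
Let $\phi_k=f(k/n)$, where $f$ is continuous on $[0,1]$ and not identically zero. Let $x=tn^\nu$ with $t,\nu>0$ fixed, and put $s=x\sqrt n\,\|f\|_2/\|f\|_\infty$. Then, as $n\to\infty$, the supremum over the noises satisfying (\ref{cond}) obeys
\[
-\log\sup\PP(T_n\ge x)\sim
\begin{cases}
\dfrac{x^2}{2\sigma^2}&\text{if }\ \nu<\frac{\alpha}{4-2\alpha},\\[3mm]
\Big(\dfrac s\alpha\log\dfrac{s^{2-\alpha}}n\Big)^{\alpha}&\text{if }\ \frac{\alpha}{4-2\alpha}<\nu<\frac1\alpha-\frac12,\\[3mm]
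\Big(\dfrac{x\|f\|_2}{\sqrt n\,\|f\|_1}\Big)^{\alpha/(1-\alpha)}&\text{if }\ \nu>\frac1\alpha-\frac12 .
\end{cases}
\]
\end{theorem}

The scale $\nu=1/2$ of (\ref{fan2}) always lies in the middle regime. There the equivalent is
\[
\Big(\frac{1-\alpha}{\alpha}\,\frac{t\|f\|_2}{\|f\|_\infty}\,n\log n\Big)^\alpha .
\]

\section{Proof of Theorem \ref{t1}}\label{s4}

The first lemma is Bennett's argument \cite{B62}, with some extra information above the level $y$.

\begin{lemma}\label{l1}
Let $y\ge1$ and $\lambda>0$. There is a quadratic polynomial $q$ such that $q(t)\ge e^{\lambda t}$ for $t\le y$, $q(t)\ge1+\lambda t$ for $t\ge y$, and
\[
\EE[q(\eps)]\le e^{\Lambda_y(\lambda)}\le e^{\lambda^2v(y)/2}
\]
whenever $\EE[\eps]=0$ and $\EE[\eps^2]\le1$.
\end{lemma}

\noindent\emph{Proof.} Let $q$ agree with $e^{\lambda t}$ at $y$, and to first order at $-1/y$. By Hermite's remainder formula, $e^{\lambda t}-q(t)$ has the sign of $(t+1/y)^2(t-y)$. The leading coefficient of $q$ is a second divided difference of $e^{\lambda t}$, so it is positive. Hence $\EE[q(\eps)]\le\EE[q(\zeta_y)]=e^{\Lambda_y(\lambda)}$.

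The slope of the chord of $q$ over $[-1/y,y]$ is the mean of $\lambda e^{\lambda t}$ on that interval. By Jensen's inequality it is at least $\lambda$. Since $q$ is convex, $q(t)\ge e^{\lambda y}+\lambda(t-y)\ge1+\lambda t$ for $t\ge y$.

The Kearns--Saul inequality \cite{KS98} (see \cite{BK13} for a proof) states that, for $p\in(0,1)$ and $r\in\mathbf R$,
\[
pe^{r(1-p)}+(1-p)e^{-rp}\le\exp\Big\{\frac{(1-2p)r^2}{4\log((1-p)/p)}\Big\},
\]
the exponent being $r^2/8$ when $p=1/2$. With $p=1/(1+y^2)$ and $r=\lambda(y+1/y)$, it reads $\Lambda_y(\lambda)\le\lambda^2v(y)/2$. \hfill$\square$

\medskip
Fix $x$ as in the theorem. Let $\psi(w)=h(G^{-1}(w))$ for $w\ge0$, and $\psi(w)=b+w$ for $w\le0$. Then $\psi'(w)=1/v(G^{-1}(w^+))$, so $\psi$ is increasing and concave. Put
\[
U(w)=\exp\{\psi(\min(w,x^2/2))\}.
\]
The maximum of $U$ is $e^{R(x)}$.

\begin{lemma}\label{l2}
If $\EE[\eps]=0$ and $\EE[\eps^2]\le1$, then for all $w\in\mathbf R$ and $u\ge0$,
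\[
\EE[U(w+u\eps-u^2/2)]\le U(w)+2u^2Y^4\,\EE[e^{h(|\eps|)}].
\]
\end{lemma}

\noindent\emph{Proof.} We may assume that $u>0$ and $w<x^2/2$. Set $y=G^{-1}(w^+)$, $\lambda=u/v(y)\le u$ and $B=U(w)e^{-\lambda^2v(y)/2}$. By the concavity of $\psi$, $U(w+ut-u^2/2)\le Be^{\lambda t}$ for all $t$. With $q$ from Lemma \ref{l1}, we claim that
\begin{equation}\label{pt}
U(w+ut-u^2/2)\le Bq(t)+u^2t^2\,U(w+t^2/2)\,\mathbf 1_{\{t>y\}} .
\end{equation}
This is clear for $t\le y$. If $t>y$ and $\lambda t\le1$, use $e^{\lambda t}\le1+\lambda t+\lambda^2t^2\le q(t)+u^2t^2$ and $B\le U(w)$. If $t>y$ and $\lambda t>1$, use $ut-u^2/2\le t^2/2$, $ut>1$ and $q(t)\ge0$.

Now let $t>y$. Then $w\le G(t)$, and
\[
\frac{t^2}{2v(t)}=2\log t+\frac{2\log t}{t^4-1}\le2\log t+\frac12 .
\]
The tangent to $\psi$ at $G(t)$ therefore gives
\[
U(w+t^2/2)\le\exp\{h(t)+t^2/(2v(t))\}\le2t^2e^{h(t)}.
\]
So $t^2U(w+t^2/2)\le2Y^4e^{h(t)}$ for $t\le Y$. Since $\beta h(Y)\ge2$, the function $t^2e^{-h(t)}$ decreases on $[Y,\infty)$. Hence $t^2U(w+t^2/2)\le t^2e^{h(Y)}\le Y^2e^{h(t)}$ for $t>Y$. It remains to take expectations in (\ref{pt}) and to use $B\,\EE[q(\eps)]\le U(w)$. \hfill$\square$

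\medskip
\noindent\emph{Proof of Theorem \ref{t1}.} Let $W_k=\sum_{i\le k}(xa_i\eps_i-x^2a_i^2/2)$, and let $\tau$ be the first $k$ with $S_k\ge x$. On $\{\tau\le n\}$ we have $W_\tau\ge x^2/2$. Apply Lemma \ref{l2} conditionally on $\FF_{i-1}$, with $u=xa_i$, and sum over $i$. This gives
\[
e^{R(x)}\PP(\tau\le n)\le\EE[U(W_{\tau\wedge n})]\le U(0)+2Y^4F\sum_{i=1}^nx^2a_i^2=e^b+2Fx^2Y^4 ,
\]
as required. \hfill$\square$

\section{Proof of Theorem \ref{t2}}\label{s5}

Put $\tilde h(y)=h(y)+2\beta\log y$, and define an increasing sequence by
\[
y_0=2,\qquad\tilde h(y_{k+1})=\tilde h(y_k)+2\log y_k .
\]
Thus
\begin{equation}\label{prod}
\prod_{j=0}^{k-1}y_j^{-2}=e^{\tilde h(2)}\,y_k^{-2\beta}e^{-h(y_k)} .
\end{equation}
Set $y_k=2$ for $k<0$, and for $k\in\mathbf Z$ let
\[
p_k=\frac1{1+y_k^2}\le\frac15,\qquad\mu_k=y_k-\frac1{y_k},\qquad g_k=\frac{y_k^2-y_k^{-2}}2=2v(y_k)\log y_k .
\]

\begin{lemma}\label{l3}
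We have $h(y_k)\sim(2/\beta)k\log k$ as $k\to\infty$. Moreover, for $k\ge0$,
\[
\mu_{k+1}-\mu_k\le\frac{Ky_k}{k+1}\qquad\text{and}\qquad\sum_{j=0}^{k-1}g_j\ge G(y_k)-Ky_k^2 .
\]
\end{lemma}

\noindent\emph{Proof.} From $2k\log2\le\tilde h(y_k)-\tilde h(2)\le2k\log y_k$ we get $\beta\log y_k\sim\log k$. Summing the recursion gives the first claim. Next,
\[
h(y_{k+1})/h(y_k)\le1+2(\log y_k)/h(y_k)\le1+K/(k+1),
\]
which gives the second. Finally, $G(y_{j+1})-G(y_j)\le v(y_{j+1})\cdot2\log y_j\le g_{j+1}$. Summing over $0\le j<k$ and using $g_k\le y_k^2/2$ gives the third. \hfill$\square$

\medskip
\noindent\emph{The noise.} Let $\delta\in(0,1)$, and let $(Z_i)_{i\ge0}$ be the following Markov chain on $\{-1,0,1,\dots\}$. From $k\ge0$ it moves to $k+1$ with probability $p_k$, and to $k-1$ otherwise. From $-1$ it moves to $0$ with probability $\delta$, and stays otherwise.

The detailed balance equations give $\pi_0=\frac54\delta\pi_{-1}$ and
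\[
\pi_{k+1}=\pi_k\,p_k/(1-p_{k+1})\le\pi_ky_k^{-2},\qquad k\ge0 .
\]
So this irreducible chain has an invariant probability $\pi$. Under $\PP$ we start it from $\pi$, and we take $\FF_i=\sigma(Z_0,\dots,Z_i)$. When $Z_{i-1}=k\ge0$, set
\begin{equation}\label{rule}
\eps_i=y_k\ \text{ if }Z_i=k+1,\qquad\eps_i=-1/y_k\ \text{ if }Z_i=k-1 .
\end{equation}
When $Z_{i-1}=-1$, set $\eps_i=0$. The sequence $(\eps_i)$ is stationary and ergodic, with conditional means $0$ and conditional variances at most $1$. By (\ref{prod}),
\[
\EE[e^{h(|\eps_i|)}]\le1+\sum_{k\ge0}\pi_ke^{h(y_k)}\le1+\tfrac54\,\delta\,e^{\tilde h(2)}\sum_{k\ge0}y_k^{-2\beta}.
\]
The series converges by Lemma \ref{l3}. We fix $\delta$ so small that $(\eps_i)$ belongs to $\MM$.

\medskip
\noindent\emph{The design.} Let $\QQ$ be the law of the walk $(Z_i)$ on $\mathbf Z$ which starts at $0$ and moves from $k$ up with probability $1-p_k$ and down with probability $p_k$. Under $\QQ$, define $\eps_i$ by (\ref{rule}) for all $k\in\mathbf Z$. Given $\FF_{i-1}$, it has mean $\mu_{Z_{i-1}}$ and variance $1$.

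Compare this walk with the simple walk whose up-probability is $4/5$. From any site, the probability of ever going below that site is at most $1/4$. The mean passage time $d_k$ from $k$ to $k+1$ lies in $[1,5/3]$.

Define $t:\mathbf Z\to\mathbf R$ by $t(0)=0$ and $t(k+1)-t(k)=d_k$. For $i\ge0$, let $k_i$ be the largest $k$ with $t(k)\le i$. Then $0\le k_i\le i$ and $k_i+1>3i/5$. Our design is
\[
\phi_{i+1}=\mu_{k_i},\qquad i\ge0 .
\]

\begin{lemma}\label{l4}
Let $D_i=\phi_i-\mu_{Z_{i-1}}$. Then $\sum_{i=1}^{7k}\EE_\QQ[D_i^2]\le Ky_k^2$ for all $k\ge1$.
\end{lemma}

\noindent\emph{Proof.} Conditioning on the first step gives $(1-p_k)d_k-p_kd_{k-1}=1$. Hence $t(Z_i)-i$ is a $\QQ$-martingale with bounded increments. Since $|Z_i-k_i|\le|t(Z_i)-i|+5/3$, we get $\EE_\QQ[(Z_i-k_i)^2]\le K(i+1)$.

For every integer $j\le i$,
\[
|\mu_j-\mu_{k_i}|\le K|j-k_i|\,y_i/(i+1).
\]
For $j\ge k_i/2$ this follows from Lemma \ref{l3}. For $j<k_i/2$, the left-hand side is at most $y_i$, while $|j-k_i|\ge(k_i+1)/2$. As $Z_i\le i$, we obtain $\EE_\QQ[D_{i+1}^2]\le Ky_i^2/(i+1)$. The lemma follows, because $y_i^2$ is of order $(i\log i)^{2/\beta}$. \hfill$\square$

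\medskip
\noindent\emph{Proof of Theorem \ref{t2}.} Let $W_n=\sum_{i\le n}(\phi_i\eps_i-\phi_i^2/2)$. When $Z_{i-1}=j$, the quantity $\mu_j\eps_i-\mu_j^2/2$ equals $g_j$ for an up step and $-g_j$ for a down step.

Fix $k\ge1$. Let $\tau$ be the hitting time of $k$, and let $N_j$ be the number of down steps from $j$ before $\tau$. Pair each such step with the next up step from $j-1$. Under $\QQ$ this gives
\begin{equation}\label{dec}
W_\tau=\sum_{j=0}^{k-1}g_j-\sum_{j=1}^{k-1}N_j(g_j-g_{j-1})+\sum_{i\le\tau}D_i(\eps_i-\mu_{Z_{i-1}})-\frac12\sum_{i\le\tau}D_i^2 .
\end{equation}
Each visit to a site is the last one with probability at least $\frac45\cdot\frac34$. So $\EE_\QQ[N_j]\le5/3$, and the second sum has mean at most $y_k^2$. On $\{\tau\le7k\}$, the last two sums are controlled by Lemma \ref{l4}, through the inequalities of Doob and Markov. With Lemma \ref{l3}, we find a constant $K_1$ such that
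\[
\QQ\big(\tau\le7k,\ W_\tau<G(y_k)-K_1y_k^2\big)\le1/4 .
\]
Also $\QQ(\tau>7k)\le5/21<1/4$, and the walk visits $-1$ with probability at most $1/4$. Hence, for some $n\le7k$, the event
\[
A=\Big\{Z_0=0,\ \tau=n,\ \min_{i\le n}Z_i\ge0,\ W_n\ge G(y_k)-K_1y_k^2\Big\}
\]
has $\QQ(A)\ge1/(28k)$.

Along a path in $A$, the two definitions of $\eps_i$ agree. The ratio of the transition probabilities under $\PP$ and $\QQ$ is $y_j^{-2}$ for an up step from $j$, and $y_j^2$ for a down step from $j$. Each pair of steps formed above contributes $y_j^2/y_{j-1}^2\ge1$. By (\ref{prod}),
\begin{equation}\label{PA}
\PP(A)\ge\frac{\pi_0}{28k}\,y_k^{-2\beta}e^{-h(y_k)} .
\end{equation}

Given a large $x$, take the least $k$ with $G(y_k)-K_1y_k^2\ge x^2/2=G(Y)$. On $A$,
\[
\sum_{i\le n}\phi_i\eps_i\ge\frac12\Big(x^2+\sum_{i\le n}\phi_i^2\Big)\ge x\Big(\sum_{i\le n}\phi_i^2\Big)^{1/2}.
\]
The minimality of $k$ and (\ref{asy}) give $y_{k-1}\sim y_k\sim Y$. Since $v$ increases,
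\[
v(Y)\big(h(y_{k-1})-h(Y)\big)\le G(y_{k-1})-G(Y)\le K_1y_{k-1}^2 .
\]
Therefore $h(y_k)\le h(y_{k-1})+2\log y_{k-1}\le R(x)+K\log x$. By Lemma \ref{l3}, $n\le7k\le R(x)$ for large $x$. The theorem now follows from (\ref{PA}). \hfill$\square$

\section{Proofs of Theorem \ref{t3} and Corollary \ref{c2}}\label{s6}

For a plan we write $I_i=I_{y_i}(m_i)$. If its cost is at most $C$, then
\begin{equation}\label{rie}
\sum_{i=1}^n\chi(y_i)I_i\le\int_b^C\chi(h^{-1}(c))\,dc
\end{equation}
for every nondecreasing $\chi\ge0$. Indeed, the interval from $C-\sum_{j\ge i}I_j$ to $C-\sum_{j>i}I_j$ has length $I_i$ and lies in $[h(y_i),C]$, and these intervals do not overlap.

\begin{lemma}\label{l5}
Let $\gamma=\max(2,\beta)$. For $x>0$ and $\rho\ge1$, we have $R(x)\le J_a(x)<\infty$ and $J_a(\rho x)\le\rho^\gamma J_a(x)$.
\end{lemma}

\noindent\emph{Proof.} The plan $y_i=m_i=\max(1,x)$ shows that $J_a(x)$ is finite. Lemma \ref{l1} gives $I_y(m)\ge m^2/(2v(y))$. For a plan of gain at least $x$ and cost $C$, the Cauchy--Schwarz inequality and (\ref{rie}) yield
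\[
x^2/2\le\sum_im_i^2/2\le\sum_iv(y_i)I_i\le G(h^{-1}(C)).
\]
This means that $C\ge R(x)$. Finally, by (\ref{I2}),
\[
I_{\rho y}(\rho m)=\int_0^m\frac{(m-s)\,ds}{(y-s)(s+1/(\rho^2y))}\le\rho^2I_y(m).
\]
So multiplying a plan by $\rho$ multiplies its cost by at most $\rho^\gamma$. \hfill$\square$

\begin{lemma}\label{l6}
Let $(\eps_i)$ belong to $\MM$, and let $z\ge1$ satisfy $h(z)\ge2/\beta$. There are martingale differences $(\eta_i,\FF_i)$ such that
\[
\eta_i\le z,\qquad\EE[\eta_i^2|\FF_{i-1}]\le1,\qquad\EE[(\eps_i-\eta_i)^2]\le4Fz^2e^{-h(z)} .
\]
\end{lemma}

\noindent\emph{Proof.} Put $r_i=\EE[(\eps_i-z)^+|\FF_{i-1}]$ and $\xi_i=\min(\eps_i,z)+r_i$. Then $\xi_i$ has conditional mean $0$ and conditional variance at most $1$. Take $\eta_i=z\xi_i/(z+r_i)$. We have
\[
\eps_i-\eta_i=\big((\eps_i-z)^+-r_i\big)+\frac{r_i}{z+r_i}\,\xi_i .
\]
The conditional $L^2$ norm of each term is at most that of $(\eps_i-z)^+$. We conclude with the inequality $t^2\le z^2e^{h(t)-h(z)}$, valid for $t\ge z$. \hfill$\square$

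\medskip
In the next two proofs $C=J_a(x)$ and $x\ge1$. By Lemma \ref{l5}, $C$ is large when $x$ is large, uniformly in $n$ and $a$.

\medskip
\noindent\emph{Proof of Theorem \ref{t3}: upper bound on $P_a(x)$.} Set
\[
\bar y=h^{-1}(C),\qquad L=\log(1+\bar y^2),\qquad\Delta=\sqrt C,\qquad\delta=\frac1{2C^3v(\bar y)} .
\]
Define a grid $0=i_0<i_1<\dots<i_N=n$, where $i_{r+1}$ is the largest index not exceeding $n$ such that $\sum_{i_r<l<i_{r+1}}a_l^2\le\delta$. The sum of the $a_l^2$ over each cell $(i_r,i_{r+1}]$, except possibly the last, exceeds $\delta$. So $N\le1+1/\delta\le C^K$.

For $c\ge b$, let $V_i(c)$ be the supremum of the gains of the plans on $\{1,\dots,i\}$ with cost at most $c$, and let $V_0(c)=0$. For $k\ge1$ put $c_k=k(\Delta+L)$. Let $\tau_k$ be the first grid point $i$ with
\[
S_i>V_i(c_k)+3k/C ,
\]
and let $\tau_k=\infty$ if there is none. Then $0<\tau_k\le\tau_{k+1}$. We claim that, for $c_k\le C$,
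\begin{equation}\label{rec}
\PP(\tau_{k+1}<\infty)\le C^Ke^{-c_k}+Ne^{-\Delta}\,\PP(\tau_k<\infty).
\end{equation}

Take $(\eta_l)$ from Lemma \ref{l6} with $z=h^{-1}(c_k)$. For grid points $i\le j$, let
\[
H(i,j)=\max\Big\{\sum_{i<l\le j}a_lm_l:\ 0\le m_l\le z,\ \sum_{i<l\le j}I_z(m_l)\le\Delta\Big\}.
\]
We first check that
\begin{equation}\label{ch}
\PP\Big(\sum_{i<l\le j}a_l\eta_l>H(i,j)\ \Big|\ \FF_i\Big)\le e^{-\Delta}.
\end{equation}
Put $m_l(\lambda)=\Lambda_z'(\lambda a_l)$. If $\sum_lI_z(m_l(\lambda))<\Delta$ for all $\lambda>0$, then letting $\lambda\to\infty$ gives $H(i,j)=z\sum_la_l$, and the event is empty. Otherwise, choose $\lambda$ with $\sum_lI_z(m_l(\lambda))=\Delta$. By Lemma \ref{l1} and Markov's inequality, the probability is at most
\[
\exp\Big\{\sum_l\big(\Lambda_z(\lambda a_l)-\lambda a_lm_l(\lambda)\big)\Big\}=e^{-\Delta}.
\]

Next, for $i>0$, let $i^-$ be the grid point preceding $i$. Extend a plan on $\{1,\dots,i^-\}$ of cost at most $c_k$ as follows. Take $y_l=z$ for $i^-<l\le j$, $m_l=0$ for $i^-<l<i$, $m_i=z$, and a maximizer for $H(i,j)$ on $(i,j]$. The extended plan costs at most $c_k+L+\Delta$. Hence
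\begin{equation}\label{cat}
V_j(c_{k+1})\ge V_{i^-}(c_k)+a_iz+H(i,j).
\end{equation}

Let $\Omega_k$ be the event on which
\[
\max_{i\le n}\Big|\sum_{l\le i}a_l(\eps_l-\eta_l)\Big|\le\frac1C\qquad\text{and}\qquad\max_{r<N}\sum_{i_r<l<i_{r+1}}a_l\eta_l\le\frac1C .
\]
By Doob's inequality, Lemma \ref{l6} and the sub-Gaussian bound in Lemma \ref{l1},
\[
\PP(\Omega_k^c)\le4FC^2\bar y^2e^{-c_k}+Ne^{-C}\le C^Ke^{-c_k}.
\]
On $\Omega_k\cap\{\tau_k=i,\ \tau_{k+1}=j\}$ we have $S_{i^-}\le V_{i^-}(c_k)+3k/C$. Therefore
\[
V_j(c_{k+1})+\frac{3(k+1)}C<S_j\le V_{i^-}(c_k)+\frac{3(k+1)}C+a_iz+\sum_{i<l\le j}a_l\eta_l .
\]
By (\ref{cat}), the event in (\ref{ch}) occurs. Since $\{\tau_k=i\}\in\FF_i$, summing over $i$ and $j$ proves (\ref{rec}).

As $c_k\ge k\Delta$, induction on (\ref{rec}) gives
\[
\PP(\tau_k<\infty)\le(2C^K)^ke^{-(k-1)\Delta}\qquad\text{whenever }c_k\le C .
\]
Let $x'=x-4/\sqrt C$. By Lemma \ref{l5}, $C-4\gamma\sqrt C\le J_a(x')\le C$. Take the largest $k$ with $c_k<J_a(x')$. Then $k\le\sqrt C$ and $(k-1)\Delta\ge C-K\sqrt C\log C$. Moreover $V_n(c_k)\le x'$, so $S_n\ge x$ implies $\tau_k<\infty$. Thus
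\[
\PP(S_n\ge x)\le\exp\{-C+K\sqrt C\log C\},
\]
which is the upper bound. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{t3}: lower bound on $P_a(x)$.} By Lemma \ref{l5}, there is a plan with gain at least $x+C^{-1/2}$ and cost $C'\in[C,C+K\sqrt C]$. Now put $\bar y=h^{-1}(C')$ and $L=\log(1+\bar y^2)$. Then $y_i\le\bar y$ and $1\le L\le K\log C$.

Under $\PP$, let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i$ distributed as $\zeta_{y_i}$. Under $\QQ$, let them be independent, with $\xi_i\in\{y_i,-1/y_i\}$ and $\EE_\QQ[\xi_i]=m_i$. Let $\rho_i\in[0,e^L]$ be the likelihood ratio of $\QQ$ to $\PP$ for $\xi_i$. Set
\[
\ell_i=\sum_{j\le i}\log\rho_j,\qquad\bar\ell_i=\EE_\QQ[\ell_i]=\sum_{j\le i}I_j\le C'.
\]

For $0<\rho\le e^L$ and $|\lambda|\le1/(2L)$, we have
\[
\rho\,e^{|\lambda\log\rho|}\log^2\rho\le KL\,(\rho\log\rho-\rho+1).
\]
Indeed, the left-hand side is at most $\sqrt\rho\log^2\rho$ for $\rho\le1$, and at most $2\rho\log^2\rho$ for $\rho\ge1$; it suffices to compare the two sides near $0$, $1$ and $\infty$. Since $\EE[\rho_i\log\rho_i-\rho_i+1]=I_i$, Taylor's formula gives
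\[
\EE_\QQ[\rho_i^\lambda]\le\exp\{\lambda I_i+K\lambda^2LI_i\}.
\]
Doob's inequality with $\lambda=\pm C^{-1/2}$ then yields, for $r>0$,
\[
\QQ\Big(\max_i|\ell_i-\bar\ell_i|>r\Big)\le2\exp\{-r/\sqrt C+KL\}.
\]
Under $\QQ$, the sum $\sum_ia_i\xi_i$ has mean at least $x+C^{-1/2}$ and variance at most $\bar y^2$. By Cantelli's inequality, it is at least $x$ with probability at least $1/(1+C\bar y^2)$. Take $r=K_2\sqrt C\log C$ with a sufficiently large constant $K_2$. Then the event
\[
A=\Big\{\sum_ia_i\xi_i\ge x,\ \max_i|\ell_i-\bar\ell_i|\le r\Big\}
\]
has $\QQ(A)\ge C^{-K}$. Hence $\PP(A)\ge C^{-K}\exp\{-\bar\ell_n-r\}$.

Let $\delta=\min(1,F-1)$. Let $B$ be an event independent of $(\xi_i)$ with $\PP(B)=\delta\exp\{\bar\ell_n-C'-r\}$. Define
\[
B_i=B\cap\{\ell_{i-1}\ge\bar\ell_{i-1}-r\},\qquad\eps_i=\xi_i\mathbf 1_{B_i},\qquad\FF_i=\sigma(B,\xi_1,\dots,\xi_i).
\]
These are martingale differences with conditional variances at most $1$. Since $\EE[e^{\ell_{i-1}}]=1$, Markov's inequality and the definition of the cost give
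\[
\PP(B_i)\le\delta\exp\Big\{\sum_{j\ge i}I_j-C'\Big\}\le\delta e^{-h(y_i)}.
\]
So $\EE[e^{h(|\eps_i|)}]\le1+\delta\le F$, and $(\eps_i)$ belongs to $\MM$. On $A\cap B$ we have $\eps_i=\xi_i$ for all $i$. Therefore
\[
P_a(x)\ge\PP(A)\PP(B)\ge\delta\,C^{-K}e^{-C'-2r},
\]
which is the lower bound. \hfill$\square$

\medskip
We record two estimates for the remaining proofs. Since $(e^t-1-t)/t^2$ increases, we have $\Lambda_y(\lambda)\le(e^{\lambda y'}-1-\lambda y')/y'^2$ for $y'\ge y$ and $\lambda\ge0$. Hence
\begin{equation}\label{fen}
\lambda m\le I_y(m)+(e^{\lambda y'}-1-\lambda y')/y'^2 .
\end{equation}
For $L,w>0$, the choice $y'=y+w$ and $\lambda=L/y'$ gives
\begin{equation}\label{lin}
Lm\le(y+w)I_y(m)+e^L/w .
\end{equation}

\noindent\emph{Proof of Corollary \ref{c2}.} Consider a plan of gain at least $x$ and cost $C$, so that $C\ge R(x)$. Put
\[
z=h^{-1}(C),\qquad w=z/\log z,\qquad L=2\log w,\qquad n_0=C\log^2z,\qquad M=z\sqrt{C/L}.
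\]
All the terms $o(\cdot)$ below are uniform in $a$ and in the plan, as $x\to\infty$.

For $i>n_0$ we have $a_i\le n_0^{-1/2}$. Inequality (\ref{fen}), with $y'=z$ and $\lambda=a_i\sqrt{n_0}/z\le1/z$, gives
\[
\sum_{i>n_0}a_im_i\le zC/\sqrt{n_0}+\sqrt{n_0}/z=o(M).
\]
Let $r_i=\min(1,I_i/L)$. By (\ref{lin}) and $m_i\le y_i$, we have $m_i\le(y_i+w)r_i+w/L$. Moreover $\sum_ia_ir_i\le\sqrt{C/L}$ and $\sum_{i\le n_0}a_i\le\sqrt{n_0}$. It follows that
\[
x\le\sum_ia_iy_ir_i+o(M).
\]

Let $t_i=1-(L/C)\sum_{j>i}r_j\in(0,1]$. The definition of the cost gives $y_i\le z\,t_{i-1}^{1/\beta}$. Let $A(t)=a_i$ on $(t_{i-1},t_i]$. This function is nonincreasing, and $\int_{t_0}^1A^2\le L/C$. By Chebyshev's integral inequality and the Cauchy--Schwarz inequality,
\[
\sum_ia_iy_ir_i\le\frac{Cz}L\int_{t_0}^1A(t)\,t^{1/\beta}dt\le\omega M,\qquad\omega:=\max_{0\le t<1}\frac1{\sqrt{1-t}}\int_t^1u^{1/\beta}du .
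\]
Since $u^{1/\beta}$ is not constant, $\omega<\omega_0:=(\int_0^1u^{2/\beta}du)^{1/2}=\sqrt{\beta/(2+\beta)}$. By (\ref{asy}), $\omega_0M\sim\sqrt{2G(z)}$. Hence $\sqrt{2G(z)}\ge(\omega_0/\omega-o(1))x$, and
\[
C=R\big(\sqrt{2G(z)}\big)\ge\big((\omega_0/\omega)^{2\beta/(2+\beta)}-o(1)\big)R(x).
\]
Theorem \ref{t3} now gives the corollary for any $\kappa\in(1,(\omega_0/\omega)^{2\beta/(2+\beta)})$. \hfill$\square$

\section{Proofs of Theorems \ref{t4} and \ref{t5}}\label{s7}

Given the design, $T_n/\sigma=\sum_ia_i(\eps_i/\sigma)$ with $a_i=\phi_i/(\sum_k\phi_k^2)^{1/2}$. By independence, conditioning on the design does not change the law of the sequence $(\eps_i/\sigma)$, which belongs to $\MM$.

\medskip
\noindent\emph{Proof of Theorem \ref{t4}.} Deterministic designs are allowed, so the preceding remark gives $\sup_n\Pi_n(x)=P_*(x/\sigma)$. Corollary \ref{c1} and (\ref{asy}) give the first two claims.

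For $x=t\sqrt n$, the example of Theorem \ref{t2} uses at most $R(x/\sigma)=o(n)$ observations. We complete its design by zeros. Thus $\log\Pi_n(t\sqrt n)=-R(t\sqrt n/\sigma)+O(\log n)$, and (\ref{asy}) gives the last claim. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{t5}.} We have
\[
\bar a:=\max_i|a_i|\sim\frac{\|f\|_\infty}{\sqrt n\,\|f\|_2}\qquad\text{and}\qquad\|a\|_1\sim\frac{\sqrt n\,\|f\|_1}{\|f\|_2}.
\]
From now on we write $x$ for $x/\sigma$, and put $s=x/\bar a$ and $L_0=\log(s^{2-\alpha}/n)$. Recall that $b^{1-\alpha}=\sigma^\alpha$. By Theorem \ref{t3}, it suffices to show that in the three regimes $J_a(x)$ is equivalent to, respectively,
\[
x^2/2,\qquad C_0:=b^{1-\alpha}(sL_0/\alpha)^\alpha,\qquad h(x/\|a\|_1).
\]

\emph{First regime.} With $z=h^{-1}(x^2)$, the assumption on $\nu$ means that $x\bar az\to0$. The plan $y_i=1$, $m_i=x|a_i|$ has gain $x$ and cost $(1+o(1))x^2/2$. Conversely, a plan of cost at most $x^2$ has $y_i\le z$. If its gain is at least $x$, then summing (\ref{fen}) with $\lambda=x|a_i|$ and $y'=z$ gives $x^2\le\sum_iI_i+(1+o(1))x^2/2$.

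\emph{Second regime.} Fix $c>0$, and let $C=cC_0$ and $z=h^{-1}(C)$. Here $L_0$ is positive and of order $\log n$, and
\[
C=o(n),\qquad\log(Cz^2/n)\sim L_0,\qquad\int_0^Ch^{-1}(u)\,du=\alpha Cz=c^{1/\alpha}sL_0 .
\]
Take a plan of cost at most $C$. Sum (\ref{lin}) with $w=z/\log n$ and $e^L=Cw^2/n$, and use (\ref{rie}). This gives
\[
L\sum_im_i\le(\alpha+2/\log n)\,Cz .
\]
Since $L\sim L_0$, the gain is at most $(c^{1/\alpha}+o(1))x$. So for $c<1$ we have $J_a(x)\ge cC_0$ for all large $n$.

Now let $c>1$, and choose $\delta>0$ with $(1-\delta)c^{1/\alpha}\ge1$. By the continuity of $f$, the number $n'$ of indices with $|a_i|\ge(1-\delta)\bar a$ is of order $n$. Let $\rho=C/(n'L_0)$, which tends to $0$. At the $l$-th of these indices take $y=\max(1,h^{-1}(Cl/n'))$ and $m=\rho y$. At the other indices take $y=1$ and $m=0$. By (\ref{I1}),
\[
I_y(\rho y)\le(y^{-2}+\rho)\log(1+\rho y^2)\le\rho\big(1+\log(1+\rho z^2)\big)=(1+o(1))C/n'.
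\]
So this plan costs at most $(1+o(1))C$. Its gain is at least
\[
(1-\delta)\,\bar a\rho\,n'\alpha z=(1-\delta)c^{1/\alpha}x\ge x .
\]
Letting $c\to1$ from both sides gives $J_a(x)\sim C_0$.

\emph{Third regime.} Let $z=x/\|a\|_1$. Every plan of gain at least $x$ has some $y_i\ge z$, so it costs at least $h(z)$. The plan $y_i=m_i=z$ has gain $x$ and cost $h(z)+n\log(1+z^2)$. This is equivalent to $h(z)$, because $\beta(\nu-\frac12)>1$. \hfill$\square$

\end{document}
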